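\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[a4paper,total={6in,8.5in}]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sn}{\mathsf S}
\newcommand{\Pn}{\mathsf P}
\newcommand{\err}{\mathcal E}
\newcommand{\Rone}{\mathcal R^{\mathrm{one}}}
\newcommand{\Rany}{\mathcal R^{\mathrm{any}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{A Single Pass of Private Noisy SGD Costs a Factor $27/4$\\ under Population Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

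\begin{abstract}
One pass of Noisy SGD attains the private minimax rate when the population risk is strongly convex, even if the individual losses are merely convex. We ask how close the best such pass comes to the minimax risk itself. Under R\'enyi differential privacy and a diverging condition number, we find its exact asymptotic worst-case risk, optimized over all stepsizes, batch sizes and noise variances. When privacy dominates the error, this risk is $27/4$ times the minimax risk. The gap disappears if several passes are allowed or if every loss is strongly convex. Our lower bound applies to the true privacy loss, so better accounting cannot remove it. We also determine how often noise must be added. To reduce the initial distance by the optimal factor $N$, a schedule with $m$ noisy steps pays a factor $(\log^{(m)}N)^2$ in the privacy error, even with many passes and secret sampling. A single pass can reach its optimal constant if and only if $m-\log^*N\to\infty$.
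\end{abstract}

\section{Introduction}

Consider estimating the minimizer $\theta^\star\in\R^d$ of a population risk $\mathcal L_P(\theta)=\E[\ell(\theta,X)]$ from $n$ observations under $(\alpha,\epsilon)$-R\'enyi differential privacy (DP). The loss components $\ell$ are convex and smooth, with gradients of norm at most $L/2$, but only $\mathcal L_P$ is $\mu$-strongly convex. Logistic regression, where every component has a rank-one Hessian, is the standard example. The mean squared error is governed by a statistical term and a privacy term,
\begin{equation}\label{eq:SP}
\Sn:=\frac{L^2}{4\mu^2n}\qquad\text{and}\qquad \Pn:=\frac{\alpha dL^2}{2\mu^2\epsilon n^2}.
\end{equation}

If the components themselves are strongly convex, the empirical risk minimizer and suitably tuned SGD have sensitivity $L/(\mu n)$. A single Gaussian vector of total variance $\Pn$ then privatizes them. This is output perturbation \citep{cms,wu}. Population strong convexity gives no such sensitivity bound, because privacy must also hold on datasets without curvature.

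Noisy SGD instead spreads its noise along the trajectory. By privacy amplification by iteration \citep{fmtt,fkt}, each observation is hidden by the noise added from its step onwards. \citet{blsm} match the noise to decaying stepsizes in this way. For Gaussian linear regression with $d\asymp n$, they describe the risk of a given schedule by differential equations and obtain the optimal rate. \citet{ram} prove the optimal rate under population strong convexity in general. In the notation \eqref{eq:SP}, their Theorem 3.3 gives $64\Sn+96\Pn$ plus a bias term. Noise schedules have also been optimized when privacy is accounted by composition \citep{hwz,bs}. As far as we know, none of this work bounds the risk from below, with a sharp constant, over all schedules whose last iterate is private.

We ask what the best single pass can achieve. If $\Sn/\Pn\to\lambda<\infty$ and the condition number diverges, Theorem \ref{thm:exact} shows that its worst-case risk is asymptotically
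\begin{equation}\label{eq:r}
r_\lambda\,\Sn+3r_\lambda^2\,\Pn,\qquad\text{where $r_\lambda\in(1,\tfrac32]$ solves}\quad \frac1r+\frac2\lambda\log\Big(1+\frac{\lambda}{4r}\Big)=1.
\end{equation}
At $\lambda=0$ the equation is read by continuity. It gives $r_0=3/2$ and risk $\frac{27}4\Pn$. Under two further growth conditions, the minimax risk over all private estimators is $\Sn+\Pn$ (Theorem \ref{thm:minimax}). Thus no tuning makes a single pass asymptotically minimax when privacy matters.

The same framework answers a second question. Output perturbation adds noise once, the localization method of \citet{fkt} adds it at least logarithmically often, and the schedules of \citet{blsm} and \citet{ram} add it $n$ times. Theorems \ref{thm:count} and \ref{thm:threshold} show that the right number for Noisy SGD is an iterated logarithm, and give the cost of every smaller number.

Our lower bounds for Noisy SGD are worst-case over the loss class. They concern schedules fixed in advance with independent isotropic noise, and do not cover momentum, averaging or correlated noise.

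\section{Preliminaries}

\subsection{R\'enyi Differential Privacy}

\begin{definition}[\citealp{mironov}]
Let $D_\alpha(Q\|Q'):=\frac1{\alpha-1}\log\int(dQ/dQ')^\alpha\,dQ'$ if $Q\ll Q'$, and $\infty$ otherwise. An algorithm is $(\alpha,\epsilon)$-R\'enyi DP, or \emph{private}, if $D_\alpha(Q\|Q')\le\epsilon$ whenever $Q,Q'$ are its output laws on two datasets that differ in one entry.
\end{definition}

Throughout, $\alpha\ge2$ and $0<(\alpha-1)\epsilon\le1$.

\subsection{Population Strong Convexity}

Fix $L>0$ and $0<\mu\le\nu$, and let $\kappa:=\nu/\mu$.

\begin{definition}
A \emph{problem} consists of a compact convex $\Theta\subset\R^d$ with non-empty interior, a point $\theta_0\in\Theta$, and components $\ell(\cdot,x)$ that are convex and $\nu$-smooth on $\R^d$ with $\|\nabla\ell(\cdot,x)\|\le L/2$ on $\Theta$. The \emph{risk} of an estimator $\hat\theta$ is the supremum of $\E\|\hat\theta-\theta^\star\|^2$ over all laws $P$ of the i.i.d.\ observations for which $\mathcal L_P$ is $\mu$-strongly convex on $\Theta$. Here $\theta^\star:=\arg\min_\Theta\mathcal L_P$.
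\end{definition}

Strong convexity gives $\|\theta_0-\theta^\star\|\le L/(2\mu)$. A rate-optimal estimator shrinks this distance by a factor of order
\[
N:=\frac{L}{\mu\sqrt{\Sn+\Pn}}.
\]
We assume $N\ge1$. Let $\lg x:=\max\{1,\log x\}$, let $\Lambda_m:=\lg^{(m)}N$ be its $m$-fold iterate at $N$, and let $\log^*N:=\min\{m\ge1:\Lambda_m=1\}$.

\subsection{Noisy Stochastic Gradient Descent}

Noisy SGD releases the last iterate $\theta_K$ of
\[
\theta_k=\Pi_\Theta\Big(\theta_{k-1}-\frac{\eta_k}{|B_k|}\sum_{i\in B_k}\nabla\ell(\theta_{k-1},x_i)+Z_k\Big),\qquad Z_k\sim\mathcal N\Big(0,\frac{v_k}dI_d\Big)\text{ independent}.
\]

\begin{definition}
A \emph{schedule} consists of $K$, deterministic $\eta_k\in[0,2/\nu]$ and $v_k\ge0$, and non-empty batches $B_k\subseteq[n]$. The batches may overlap and may be drawn secretly from any joint law, independently of data and noise. A \emph{single pass} is a schedule with deterministic disjoint batches. Step $k$ is \emph{noisy} if $v_k>0$.
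\end{definition}

\begin{theorem}[Theorem 3.1, \citealp{fkt}]\label{thm:pabi}
A single pass is private on every problem if
\[
\sum_{j\ge k}v_j\ge\frac{\alpha dL^2\eta_k^2}{2\epsilon|B_k|^2}\qquad\text{for all }k.
\]
\end{theorem}

For a class of estimators, take the infimum of the risk over its private members, and then the supremum over problems. We denote the result by
\begin{itemize}
\item $\mathcal R^\star$ for all estimators,
\item $\Rone$ for single passes,
\item $\Rone_m$ and $\Rany_m$ for single passes and arbitrary schedules with at most $m$ noisy steps.
\end{itemize}
The schedules in our upper bounds depend only on the numerical parameters. The lower bounds hold even for schedules tailored to the problem. Limits are taken in the following regime.

\begin{assumption}\label{ass}
The order $\alpha$ is fixed and the other parameters may vary as $n\to\infty$, with $N\to\infty$, $\kappa\to\infty$, $\kappa\log N=o(n)$ and $\Sn/\Pn=\epsilon n/(2\alpha d)\to\lambda\in[0,\infty)$.
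\end{assumption}

Rescaling $\theta$ and $\ell$, we set $L=\mu=1$ in all lemmas and proofs. Then $\nu=\kappa$, $\Sn=1/(4n)$ and $\Sn+\Pn=N^{-2}$. Assumption \ref{ass} implies $\Pn\asymp N^{-2}$ and $1/n=O(\Pn)$.

\section{The Exact Risk of a Single Pass}\label{sec:exact}

\subsection{Setting up the Analysis}

We index step $k$ by its \emph{remaining time} $s_k:=\sum_{j>k}\eta_j$. Population curvature damps a perturbation at remaining time $s$ by $e^{-s}$. Suppose that the stepsize there is $r(s)/n$ and that the noise still to come has total variance $\Pn u(s)^2$. The pass then consumes $n\int ds/r(s)$ observations, and Theorem \ref{thm:pabi} asks for $r\le u$. Lemma \ref{lem:profile} makes this precise. The proofs for this section are in Appendix \ref{app:exact}.

\begin{lemma}\label{lem:profile}
Let $r,u$ be measurable on $[0,\infty)$, with $1\le r\le u\le\bar u\le n/\kappa$ for a constant $\bar u$, with $u$ non-decreasing, and with $\int_0^{3\Lambda_1}ds/r(s)\le1$. There is a single pass with batch size one that, on every problem, is private and has risk at most
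\[
N^{-6}+e^{2\bar u/n}\int_0^\infty\big(\Sn\,r(s)+2\Pn\,u(s)^2\big)e^{-2s}\,ds.
\]
If $u$ takes at most $m$ values, the pass has at most $m$ noisy steps.
\end{lemma}

With $u=r$, minimizing this bound is a variational problem with an explicit solution. Let $r_\lambda$ be as in \eqref{eq:r} and put $\gamma:=r_\lambda^2(\lambda+4r_\lambda)$.

\begin{lemma}\label{lem:var}
Let $r_\star(s)$ be the unique minimizer of $(\lambda x+2x^2)e^{-2s}+\gamma/x$ over $x>0$. Then $r_\star$ is continuous and strictly increasing, $r_\star(0)=r_\lambda$, $r_\star(s)=O(e^{2s/3})$, and
\[
\int_0^\infty\frac{ds}{r_\star}=1,\qquad\int_0^\infty(\lambda r_\star+2r_\star^2)e^{-2s}\,ds=\lambda r_\lambda+3r_\lambda^2.
\]
\end{lemma}

\subsection{A Lower Bound for Every Single Pass}

The condition in Theorem \ref{thm:pabi} is only sufficient. Noise added \emph{before} an observation is used also helps to hide it, and the projection can absorb large noise. We control both effects on the following problem. Projected one-dimensional walks were also used for privacy lower bounds by \citet{at}.

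\begin{definition}\label{def:hard}
For $0<R\le1/32$, the problem $\mathcal H_R$ has $\Theta=[-R/\sqrt d,R/\sqrt d]^d$ and $\theta_0=0$. An observation is a function
\[
f(y)=\tfrac a2y^2+\tfrac b2(|y|-w)_+^2-gy,\qquad a,b,w\ge0,\quad a+b\le\kappa,\quad |f'|\le\tfrac12\text{ on }[-R,R],
\]
and $\ell(\theta,f):=\frac1d\sum_{j=1}^df(\sqrt d\,\theta^{(j)})$.
\end{definition}

Given a schedule, we write $\err^2$ for its risk on $\mathcal H_R$, and set
\[
\beta:=1+2/\kappa,\qquad H:=\tfrac13\log(R/\err).
\]
Accuracy alone forces a long run with little noise near its end.

\begin{lemma}\label{lem:acc}
If $\kappa\ge16$, every schedule with $\err\le R^5$ satisfies $4<H<s_0$ and
\[
\sum_{k:\,s_k\le H}e^{-2\beta s_k}v_k\le2\err^2.
\]
\end{lemma}

For a single pass, define the analogues of $r$ and $u^2$ by
\[
r_n(s):=\frac{n\eta_k}{|B_k|}\quad\text{for }s\in[s_k,s_{k-1}),\qquad V_n(s):=\frac1\Pn\sum_{k:\,s_k\le s}v_k.
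\]
Consider a dataset that is strongly curved before step $k$ and flat afterwards. By Lemma \ref{lem:acc}, the earlier noise is small enough for this curvature to erase it. Hence the condition $r\le u$ is asymptotically necessary for accurate schedules.

\begin{lemma}\label{lem:priv}
Under Assumption \ref{ass}, let $R:=1/\min\{\kappa,\log N\}$. Consider single passes that are private on $\mathcal H_R$ and have $\err^2=O(\Pn)$. Every subsequence has a further subsequence along which $V_n$ converges pointwise to a finite non-decreasing $V$ and
\[
\limsup_n\,\sup_{t\le s}r_n(t)^2\le V(s+)\qquad\text{for all }s\ge0.
\]
\end{lemma}

The lower bound now reduces to the same variational problem, which gives our main result.

\begin{theorem}\label{thm:exact}
Under Assumption \ref{ass},
\[
\Rone=(1+o(1))\,\big(r_\lambda\Sn+3r_\lambda^2\Pn\big).
\]
Batch size one attains this risk. In particular, $\Rone/\Pn\to27/4$ if $\Sn=o(\Pn)$.
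\end{theorem}

\begin{remark}
For $\lambda=0$ we have $r_\star(s)=\frac32e^{2s/3}$, which corresponds to $\eta_k=3/(2\mu k)$. For $\lambda>0$ the optimal stepsizes are not harmonic. They start near $3/(2\mu k)$ and end at $r_\lambda/(\mu n)$.
\end{remark}

\section{Minimaxity}\label{sec:minimax}

To see whether the constant in Theorem \ref{thm:exact} belongs to the problem or to the algorithm, we compute the minimax risk. The upper bound uses full batches, the geometric budget allocation of \citet{hwz}, and a second-moment stability argument from \citet{fv} and \citet{bkz}. The lower bound sharpens the Score Attack \citep{cwz} by replacing an observation with a nearly antipodal one. Both are proved in Appendix \ref{app:minimax}.

\begin{theorem}\label{thm:minimax}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] If $\kappa\log N=o(\sqrt n)$, a full-batch schedule is private and has risk at most $(1+o(1))(\Sn+\Pn)$, uniformly over problems.
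\item[(ii)] If $d=o(n)$, then $\mathcal R^\star\ge(1-o(1))(\Sn+\Pn)$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Under Assumption \ref{ass}, $\kappa\log N=o(\sqrt n)$ and $d=o(n)$,
\[
\frac{\Rone}{\mathcal R^\star}\longrightarrow\frac{\lambda r_\lambda+3r_\lambda^2}{\lambda+1}>1.
\]
Without $d=o(n)$, the right side is still a lower bound on the limit inferior.
\end{corollary}

The limit is $27/4$ at $\lambda=0$, about $3.9$ at $\lambda=1$, and about $1.6$ at $\lambda=10$.

\begin{remark}
A single pass loses nothing if every component is $\mu$-strongly convex and $\kappa^2=o(n)$. For $\eta_k=1/(\mu(k+\kappa))$ we have $\eta_k\prod_{j>k}(1-\mu\eta_j)\le1/(\mu n)$. Hence one final noisy step with $v_n=\Pn$ is private, and recursion \eqref{eq:rec} bounds the risk by $(1+\kappa^2/n)\Sn+\Pn$. The gap therefore needs both the single pass and the weaker curvature assumption.
\end{remark}

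\section{The Number of Noisy Steps}\label{sec:count}

The function $u$ in Lemma \ref{lem:profile} may grow almost like $e^s$ at bounded cost, and a value $u$ can be held for a time of almost $u$. Its jumps can therefore be spaced like a tower of exponentials. Such spacings are familiar from learning with few adaptive rounds \citep{aaak}. The next lemma shows that privacy forbids wider gaps, for any number of passes and any sampling scheme. Its proof gives all observations the same loss, which is nearly flat close to the origin and strongly curved elsewhere. The proofs for this section are in Appendix \ref{app:count}.

\begin{lemma}\label{lem:gap}
Let $\kappa\ge16$, and let a schedule be private on $\mathcal H_R$ with $\err\le R^5$. Let $t\ge0$ and $1\le T\le H/4$. If no noisy step has $t<s_k\le4T$, then $T<10^4e^{\beta t}\err/\sqrt\Pn$.
\end{lemma}

\begin{theorem}\label{thm:count}
There are absolute constants $c,C>0$ such that, if $\kappa\ge16$ and $n\ge16\kappa\lg N$, then for every $m\ge1$,
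\[
c\,(\Sn+\Lambda_m^2\Pn)\le\Rany_m\le\Rone_m\le C\,(\Sn+\Lambda_m^2\Pn).
\]
\end{theorem}

So adding noise to SGD only once costs a factor $\log^2N$ in the privacy term, twice costs $(\log\log N)^2$, and $\log^*N$ times gives the optimal rate. The same threshold governs the exact constant.

\begin{theorem}\label{thm:threshold}
Under Assumption \ref{ass}, $\Rone_m/\Rone\to1$ if and only if $m-\log^*N\to\infty$.
\end{theorem}

We have not determined the exact constant for bounded $\kappa$, for a secretly shuffled pass, or for a fixed number of passes greater than one.

\appendix

\section{Proofs of Section \ref{sec:exact}}\label{app:exact}

\subsection{Proof of Lemma \ref{lem:profile}}

For $\eta\le1/\kappa$, the map $G_\eta(\theta):=\theta-\eta\nabla\mathcal L_P(\theta)$ is $(1-\eta)$-Lipschitz on $\Theta$. Indeed, after mollifying in the interior, its Jacobian is symmetric with spectrum in $[0,1-\eta]$. First-order optimality gives $\theta^\star=\Pi_\Theta(G_\eta(\theta^\star))$. A fresh gradient is unbiased with variance at most $1/4$, so a single pass with $\eta_k\le1/\kappa$ obeys the standard recursion
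\begin{equation}\label{eq:rec}
\E\|\theta_k-\theta^\star\|^2\le(1-\eta_k)^2\,\E\|\theta_{k-1}-\theta^\star\|^2+\eta_k^2/4+v_k.
\end{equation}

Let $K=n$ and $B_k=\{k\}$. Define $s_k$ by $\int_0^{s_k}ds/r=(n-k)/n$, and set $\eta_k:=s_{k-1}-s_k$. Then $s_0\ge3\Lambda_1$ and $\eta_k\le u(s_{k-1})/n\le1/\kappa$. Define $v_k\ge0$ by $\sum_{j\ge k}v_j=\Pn u(s_{k-1})^2$. Theorem \ref{thm:pabi} gives privacy, and there are no more noisy steps than values of $u$.

By \eqref{eq:rec}, the risk is at most $N^{-6}+\sum_ke^{-2s_k}(\eta_k^2/4+v_k)$. Cauchy--Schwarz gives $\eta_k^2\le\frac1n\int_{s_k}^{s_{k-1}}r\,ds$. As $\eta_k\le\bar u/n$,
\[
\sum_ke^{-2s_k}\eta_k^2/4\le e^{2\bar u/n}\,\Sn\int_0^\infty re^{-2s}\,ds.
\]
For the noise,
\[
\sum_ke^{-2s_k}v_k=\int_0^\infty2e^{-2s}\sum_{k:\,s_k\le s}v_k\,ds\le\Pn\int_0^\infty2e^{-2s}u(s+\bar u/n)^2\,ds.
\]
Shifting the variable of integration completes the proof.\qed

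\subsection{Proof of Lemma \ref{lem:var}}

The objective is strictly convex. Its minimizer $x=r_\star(s)$ solves $x^2(\lambda+4x)=\gamma e^{2s}$, which gives the qualitative claims. Substituting $ds=\big(\frac1x+\frac2{\lambda+4x}\big)dx$ turns $\int ds/r_\star$ into the left side of the equation in \eqref{eq:r}. The second integral becomes
\[
\gamma\int_{r_\lambda}^\infty\frac{(\lambda+2x)(\lambda+6x)}{x^2(\lambda+4x)^2}\,dx=\gamma\int_{r_\lambda}^\infty\Big(\frac1{x^2}-\frac4{(\lambda+4x)^2}\Big)dx=r_\lambda(\lambda+3r_\lambda).\tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:acc}}

On $\mathcal H_R$, every rescaled coordinate $y_k:=\sqrt d\,\theta_k^{(j)}$ follows
\begin{equation}\label{eq:y}
y_k=\Pi_{[-R,R]}\Big(y_{k-1}-\frac{\eta_k}{|B_k|}\sum_{i\in B_k}f_i'(y_{k-1})+\zeta_k\Big),\qquad\zeta_k\sim\mathcal N(0,v_k).
\end{equation}
The coordinates are identically distributed. Write $q_z(y):=\frac12y^2-zy$. If the observations are $q_{z_i}$ with i.i.d.\ $z_i$ and $|\E z_1|\le R$, then $\E(y_K-\E z_1)^2\le\err^2$. Let $\pi_k:=\prod_{j>k}(1-\eta_j)$. Since $\eta_j\le2/\kappa\le1/8$, we have $\pi_k\ge e^{-\beta s_k}$, and $\beta\le9/8$.

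Couple the runs on the constant datasets $q_{R/2}$ and $q_{-R/2}$. Their distance obeys $\delta_k\le(1-\eta_k)\delta_{k-1}+\eta_kR$, so $\delta_K\le(1-\pi_0)R$. Their targets are $R$ apart, hence $2\err\ge\pi_0R>0$. Now $\err/R\le2^{-20}$ gives $H>4$, and $s_0\ge\frac89(3H-\log2)>H$.

On the constant dataset $q_0$, the process $M_k:=\pi_ky_k$ satisfies
\[
M_k=\Pi_{[-\pi_kR,\pi_kR]}(M_{k-1}+\pi_k\zeta_k).
\]
For $s_k\le H$ the barrier is at least $Re^{-3H/2}=\sqrt{\err R}$. Suppose that $\sum_{s_k\le H}\pi_k^2v_k>2\err^2$. By splitting one Gaussian increment into two independent parts, we find a final stretch of increments of total variance exactly $2\err^2$. Lemma \ref{lem:walk} then gives
\[
\err^2\ge\E M_K^2\ge2\err^2\big(1-14\sqrt{2\err/R}\big)>\err^2,
\]
a contradiction. The bound $\pi_k\ge e^{-\beta s_k}$ finishes the proof.\qed

\subsection{Proof of Lemma \ref{lem:priv}}

As $\err=O(1/N)$ and $R\ge1/\log N$, Lemma \ref{lem:acc} applies for large $n$, and $H\to\infty$. It bounds $V_n(s)$ for each fixed $s$, so Helly's selection theorem provides $V$.

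Fix $s\ge0$ and $\delta,x>0$. Suppose that for infinitely many $n$ some step $k$ has $s_k\le s$ and $n\eta_k/|B_k|\ge x$. It suffices to show $x^2\le V(s+\delta)$.

Let $h:=1/(2R)$, so that $h\to\infty$ and $\eta_jh\le1$. Give every observation in $B_1,\dots,B_{k-1}$ the loss $\frac h2y^2$. Give one observation in $B_k$ the loss $\mp gy$, where $g\le1/2$ satisfies $g\eta_k/|B_k|=x/(2n)$. All other losses are zero. This defines two neighboring datasets, with coupled runs $y^\pm$.

The projection does not increase $|y|$, and $y_{k-1}$ is symmetric. Unrolling \eqref{eq:y} from the last iterate with remaining time above $H$ gives
\[
\E(y_K^\pm)^2\le R^2e^{-2h(H-s_{k-1})}+\sum_{j<k:\,s_j\le H}e^{-2h(s_j-s_{k-1})}v_j+\frac{x^2}{4n^2}+\sum_{j\ge k}v_j.
\]
For large $n$ we have $s_{k-1}\le s+\delta/2$. The first term is $o(R^2e^{-6H})=o(\err^2)$, and the third is $o(\Pn)$. By Lemma \ref{lem:acc}, the summands with $s_j>s+\delta$ total at most
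\[
2\err^2\sup_{t>s+\delta}e^{2\beta t-2h(t-s-\delta/2)}=o(\Pn).
\]
Therefore $\E(y_K^\pm)^2\le(V(s+\delta)+o(1))\Pn$.

The same bound holds if the projections from step $k$ onwards are omitted. By Kolmogorov's maximal inequality, with probability $1-O(\Pn/R^2)=1-o(1)$ neither run is projected during these steps. In that case $y_K^+-y_K^-=x/n$, and in any case $y_K^+\ge y_K^-$. So the means differ by at least $(1-o(1))x/n$.

The batches are deterministic, so the $d$ coordinates are i.i.d. R\'enyi divergence is additive, hence it is at most $\epsilon/d$ in both directions for one coordinate. Moreover $\epsilon/d=O(1/n)$, so $\rho(\epsilon/d)\sim\epsilon/(\alpha d)=1/(2n^2\Pn)$ in Lemma \ref{lem:moment}. That lemma yields $(1-o(1))x^2\le V(s+\delta)+o(1)$.\qed

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:main}

\emph{Upper bound.} Fix $\delta>0$ and apply Lemma \ref{lem:profile} with
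\[
r=u=\min\{(1+\delta)r_\star,\;3(1+1/\delta)\Lambda_1\}.
\]
We have $\int_0^{3\Lambda_1}ds/r\le\frac1{1+\delta}+\frac\delta{1+\delta}=1$ and $\bar u=O(\log N)=o(n/\kappa)$. Lemma \ref{lem:var} gives $\limsup\Rone/\Pn\le(1+\delta)^2(\lambda r_\lambda+3r_\lambda^2)$. Let $\delta\to0$.

\emph{Lower bound.} Take private single passes on $\mathcal H_R$, with $R$ as in Lemma \ref{lem:priv}. It suffices to consider a subsequence along which $\err^2/\Pn$ has a finite limit and the conclusions of that lemma hold.

Use observations $q_{z_i}$ with $z_i$ uniform on $\{\pm(\frac12-R)\}$, and fix $T>0$. As the batches are disjoint, $M_k=\pi_ky_k$ is a clipped walk with independent increments. Over the steps with $s_k\le T$, its barriers are at least $Re^{-\beta T}$ and its increments have total variance
\[
\sigma^2=\sum_{k:\,s_k\le T}\pi_k^2\Big(\big(\tfrac12-R\big)^2\frac{\eta_k^2}{|B_k|}+v_k\Big).
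\]
Lemma \ref{lem:priv} shows $\sigma^2=O(\Pn)$, so Lemma \ref{lem:walk} gives $\err^2\ge(1-o(1))\sigma^2$. Since $R\to0$ and $\beta\to1$,
\[
\frac{\err^2}\Pn\ge(1-o(1))\int_0^T\Big(\frac\Sn\Pn r_n+2V_n\Big)e^{-2s}\,ds.
\]
Disjointness also gives $\int_0^Tds/r_n\le\sum_k|B_k|/n\le1$. We add the non-positive quantity $\gamma(\int_0^Tds/r_n-1)$ to the right side. Applying Fatou's lemma with Lemma \ref{lem:priv} at the continuity points of $V$, and then letting $T\to\infty$, yields
\[
\lim\frac{\err^2}\Pn\ge\int_0^\infty\inf_{0<x\le\sqrt{V(s)}}\Big\{(\lambda x+2V(s))e^{-2s}+\frac\gamma x\Big\}\,ds-\gamma,
\]
where $\inf\emptyset=\infty$. The integrand is at least $(\lambda r_\star+2r_\star^2)e^{-2s}+\gamma/r_\star$, with equality only if $V(s)=r_\star(s)^2$. By Lemma \ref{lem:var},
\begin{equation}\label{eq:rigid}
\lim\err^2/\Pn\ge\lambda r_\lambda+3r_\lambda^2,\qquad\text{with equality only if $V=r_\star^2$ almost everywhere.}
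\end{equation}
This proves the theorem.\qed

\section{Proofs of Section \ref{sec:minimax}}\label{app:minimax}

\subsection{Proof of Theorem \ref{thm:minimax}(i)}

Take $B_k=[n]$, $\eta=1/\kappa$, $q:=1-\eta$, $K=\lceil2\kappa\log N\rceil$ and $v_k=\Pn\eta q^{k-K}$. Step $k$ is a Gaussian mechanism of sensitivity $\eta/n$, so it costs $\epsilon\eta q^{K-k}$. These costs sum to at most $\epsilon$, and composition \citep{mironov} gives privacy. Also $\sum_kq^{2(K-k)}v_k\le\Pn$.

Let $\delta(\theta,x):=\nabla\ell(\theta,x)-\nabla\mathcal L_P(\theta)$ and $e_k:=\frac1n\sum_i\delta(\theta_{k-1},X_i)$. Condition on the noise $Z$. Gradient steps are non-expansive, so replacing one observation moves each iterate by at most $K\eta/n$. It therefore moves $\delta(\theta_{k-1},x)$ by at most $\tau:=2K/n=o(\sqrt\Sn)$.

Let $\theta_{k-1}^{i}$ be the iterate when $X_i$ is replaced by an independent copy, and let $g_i$ be the average of $\delta(\theta_{k-1}^{i},X_i)$ over that copy. Write $\E_i$ for integration over $X_i$. Then $\|e_k-\frac1n\sum_ig_i\|\le\tau$, $\E_ig_i=0$ and $\E\|g_i\|^2\le1/4$. For $i\ne j$,
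\[
\E\langle g_i,g_j\rangle=\E\langle g_i-\E_jg_i,\;g_j-\E_ig_j\rangle\le\tau^2.
\]
Consequently $(\E\|e_k\|^2)^{1/2}\le\varsigma:=\sqrt\Sn+2\tau$ and $\|\E[e_k\mid Z]\|\le\tau$.

Let $\bar\theta_k$ be the run with the same noise and population gradients. It is a function of $Z$. Since $G_\eta$ is $q$-Lipschitz, induction gives
\[
\E\|\theta_k-\bar\theta_k\|^2\le\varsigma^2,\qquad\E\|\bar\theta_k-\theta^\star\|^2\le q^{2(k-K)}A^2,\qquad A^2:=N^{-4}+\Pn.
\]
Adding and subtracting $G_\eta(\bar\theta_{k-1})$, we obtain
\[
|\E\langle G_\eta(\theta_{k-1})-G_\eta(\theta^\star),e_k\rangle|\le q\varsigma^2+q^{k-K}A\tau.
\]
Expanding the square and using $2\eta q+\eta^2=1-q^2$,
\[
\E\|\theta_k-\theta^\star\|^2\le q^2\,\E\|\theta_{k-1}-\theta^\star\|^2+(1-q^2)\varsigma^2+2\eta q^{k-K}A\tau+v_k.
\]
The risk is thus at most $A^2+\varsigma^2+2A\tau=(1+o(1))(\Sn+\Pn)$.\qed

\subsection{Proof of Theorem \ref{thm:minimax}(ii)}

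Let $R=N^{-1/2}$, $g=\frac12-R$ and $\Theta=[-R/\sqrt d,R/\sqrt d]^d$. Take $\ell(\theta,x)=\frac12\|\theta\|^2-g\langle x,\theta\rangle/\sqrt d$ for $x\in\{\pm1\}^d$. Let $X_i$ have independent coordinates and mean $p\in[-R,R]^d$, so that $\theta^\star=gp/\sqrt d$.

After rescaling and clipping, a private estimator of $\theta^\star$ becomes a private estimator $M\in[-1,1]^d$ of $p$. Put
\[
\bar M:=\E[M\mid X],\quad C:=\operatorname{Cov}(M\mid X),\quad a^2:=\E\|\bar M-p\|^2/d,\quad b^2:=\E\tr C/d.
\]
The expectations in $a$ and $b$ include a prior under which the $p_j/R$ are i.i.d.\ with density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. The risk is at least $g^2(a^2+b^2)$. It suffices to show $a^2\ge(4-o(1))\Sn$ and $b^2\ge(4-o(1))\Pn$, and we may assume $a=O(1/N)$.

Let $U_{ij}:=(X_{ij}-p_j)/(1-p_j^2)$ be the scores, and let
\[
\Gamma:=\sum_i\E\langle\bar M-p,U_i\rangle=\E\big[\operatorname{div}_p\E[M\mid p]\big].
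\]
The prior has Fisher information $10/R^2$ per coordinate. Integration by parts and Cauchy--Schwarz give $\Gamma\ge d(1-\sqrt{10}\,a/R)=(1-o(1))d$. Cauchy--Schwarz also gives $\Gamma\le ad\sqrt{n/(1-R^2)}$. Hence $a^2\ge(1-o(1))/n$, which is the first claim.

Given $p$, construct independently for all $i,j$ an exchangeable pair $(X_{ij},X_{ij}')$. It equals each of $(1,-1)$ and $(-1,1)$ with probability $(1-|p_j|)/2$. Otherwise both entries equal the sign of $p_j$. Let
\[
D_{ij}:=\frac{X_{ij}-X_{ij}'}{2(1-|p_j|)},\qquad\hat\Sigma:=\frac1n\sum_iD_iD_i^\top.
\]
A direct computation gives $\E[D_i\mid X,p]=U_i$. Let $\bar M^i$ and $C^i$ refer to the dataset with $X_i$ replaced by $X_i'$. We use exchangeability, Lemma \ref{lem:moment} for the statistic $\langle M,D_i\rangle$, and Jensen's inequality:
\[
\Gamma=\frac12\sum_i\E\langle\bar M-\bar M^i,D_i\rangle\le\frac12\sum_i\E\sqrt{\rho(\epsilon)\,D_i^\top(C+C^i)D_i}\le n\sqrt{\frac{\rho(\epsilon)}2\,\E\tr(C\hat\Sigma)}.
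\]
Given $p$, the $D_{ij}$ are independent, centered and bounded by $2$, with variances at most $1/(1-R)$. An $n\times d$ matrix with independent isotropic sub-Gaussian rows has norm at most $\sqrt n+O(\sqrt d+t)$ with probability $1-2e^{-t^2}$ \citep[Theorem 4.6.1]{ver}. As $d=o(n)$, it follows that $\|\hat\Sigma\|\le1+o(1)$ with probability $1-2e^{-\sqrt n}$. Always $\tr(C\hat\Sigma)\le4d^2$, so
\[
\E\tr(C\hat\Sigma)\le(1+o(1))db^2+o(d\Pn).
\]
Finally $\epsilon=O(d/n)\to0$, so $\rho(\epsilon)\sim\epsilon/\alpha$. Since $\Gamma\ge(1-o(1))d$ and $2\alpha d/(\epsilon n^2)=4\Pn$, the second claim follows.\qed

\section{Proofs of Section \ref{sec:count}}\label{app:count}

Under the hypotheses of Lemma \ref{lem:acc}, let $k(t)$ be the first index with $s_k\le t$. For $0\le t\le H$ we have $t-\frac18<s_{k(t)}\le t$. Given $T$, the weight of observation $i$ in the final stretch is
\[
W_i:=\sum_{k>k(T)}\eta_k\frac{\mathbf 1\{i\in B_k\}}{|B_k|}.
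\]
For $1\le T\le H$, these weights sum to $s_{k(T)}\ge7T/8$. We first show that an accurate schedule cannot concentrate them on few observations.

\begin{lemma}\label{lem:spread}
If $\kappa\ge16$, $\err\le R^5$ and $1\le T\le H/4$, then $\E\sum_iW_i^2\le16e^{2\beta T}\err^2/R^2$.
\end{lemma}

\begin{proof}
Use observations $q_{z_i}$ with $z_i$ uniform on $\{\pm R/2\}$. Fix the data and the batches. With the noise switched off after step $k(H)$, the run satisfies $|\bar y_k|\le\frac R2(1+e^{-1})\le\frac34R$ for $k\ge k(T)$. By Lemma \ref{lem:acc}, the omitted noise has variance at most $2\err^2e^{2\beta H}\le2\err R$. By Lemma \ref{lem:max}, a projection after step $k(T)$ has probability at most $32\err/R\le1/4$.

Couple the runs $y^\pm$ with $z_i=\pm R/2$. The updates are monotone, so $y_K^+\ge y_K^-$. With probability at least $1/2$ neither run is projected after step $k(T)$, and then $y_K^+-y_K^-\ge Re^{-\beta T}W_i$. Hence
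\[
\E[y_K\operatorname{sign}(z_i)\mid B_1,\dots,B_K]\ge\tfrac14Re^{-\beta T}W_i.
\]
The signs are orthonormal. Bessel's inequality and $\E y_K^2\le\err^2$ give the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gap}}

We may assume $t\le4T$. Put $\omega:=e^{\beta t}\err\le\sqrt{\err R}$ and $w:=32\omega<R$. In the base dataset every observation is
\[
f(y)=\frac{y^2}{2T}+3(|y|-w)_+^2.
\]
In the $i$-th neighbor, observation $i$ is $f(y)-y/4$. Both are allowed in $\mathcal H_R$, because $f$ is $7$-smooth and $7R+\frac14\le\frac12$. The base run $y$ does not depend on the batches. Its update map $F_k(y):=y-\eta_kf'(y)$ is odd and non-decreasing, with $|F_k(y)|\le(1-\eta_k/T)|y|$. Write $k_1:=k(2T)$ and $k_2:=k(T)$.

\emph{The base run enters the flat region.} Let $\phi(y):=(|y|-w)_+^2$. Then $\phi(F_k(y))\le(1-6\eta_k)^2\phi(y)$ and $\E\phi(y+\zeta_k)\le\phi(y)+v_k$, and the projection does not increase $\phi$. Hence
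\[
\E\phi(y_{k_1})\le R^2e^{-12(H-2T)}+\sum_{k(H)\le k\le k_1}e^{-12(s_k-s_{k_1})}v_k.
\]
The first term is at most $R^2e^{-6H}=\err^2$. Each noisy step has $s_k\le t$ or $s_k>4T$. In both cases its coefficient is at most $e^{2\beta t}e^{-2\beta s_k}$. Lemma \ref{lem:acc} gives $\E\phi(y_{k_1})\le3\omega^2$.

All noisy steps after $k_1$ have $s_k\le t$, so their total variance is at most $2\omega^2$. In particular,
\begin{equation}\label{eq:second}
\E y_K^2\le2w^2+6\omega^2+2\omega^2\le3w^2.
\end{equation}
Let $\bar y$ be the base run with the noise switched off after $k_1$. Let $\mathcal G$ be the event that $|y_{k_1}|<9w/8$ and $\max_k|y_k-\bar y_k|<w/8$. Markov's inequality and Lemma \ref{lem:max} give $\mathbb P(\mathcal G^c)\le320\omega^2/w^2<1/2$. On $\mathcal G$,
\[
|y_k|\le\tfrac98e^{-7/8}w+\tfrac18w\le0.6w\qquad\text{for all }k\ge k_2.
\]

\emph{The neighbor drifts away.} Let $y'$ be the coupled run on the $i$-th neighbor. Monotonicity gives $y_k'\ge y_k$. Put $\delta_k:=\min\{y_k'-y_k,0.4w\}$. Since $F_k$ is linear on $[-w,w]$, on $\mathcal G$ we have for $k>k_2$
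\[
\delta_k\ge\min\Big\{\Big(1-\frac{\eta_k}T\Big)\delta_{k-1}+\frac{\eta_k\mathbf 1\{i\in B_k\}}{4|B_k|},\;0.4w\Big\}.
\]
As $\prod_{k>k_2}(1-\eta_k/T)\ge e^{-9/8}>0.3$, induction gives
\[
\delta_K\ge0.3\min\{W_i/4,0.4w\}\ge\tfrac1{14}\min\{W_i,w\}.
\]
The event $\mathcal G$ is independent of the batches, so $\E[y_K'-y_K]\ge\frac1{28}\E\min\{W_i,w\}$. By Lemma \ref{lem:spread},
\[
\frac1w\E\sum_iW_i^2\le\frac{e^H\err}{2R^2}=\frac12\err^{2/3}R^{-5/3}\le\frac18.
\]
Since $\min\{W,w\}\ge W-W^2/w$, we get $\sum_i\E\min\{W_i,w\}\ge T/2$. For some $i$, therefore, $\E[y_K'-y_K]\ge T/(56n)$.

\emph{Privacy limits the drift.} Apply Lemma \ref{lem:moment} to the average of the $d$ rescaled coordinates. They are independent under the base dataset, so by \eqref{eq:second} the average has variance at most $3w^2/d$ there. With $\rho(\epsilon)\le2\epsilon/\alpha$,
\[
\Big(\frac T{56n}\Big)^2\le\frac{24\epsilon w^2}{\alpha d}=\frac{12w^2}{n^2\Pn}.
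\]
The claim follows from $56\cdot32\sqrt{12}<10^4$.\qed

\begin{corollary}\label{cor:tower}
Let $\kappa\ge16$, and let a schedule be private on $\mathcal H_R$ with $\err\le R^5$ and $6H\ge\Lambda_1$. Put $a:=4\cdot10^6\err/\sqrt\Pn$. There is $J\ge0$ with $\Lambda_{J+1}\le6a$ such that at least $J$ noisy steps have $s_k>0$, and at least $J-1$ have $s_k>1$.
\end{corollary}

\begin{proof}
Lemma \ref{lem:gap} with $T=1$ and $t=4$ gives $a>4$. Let $x_0:=0$ and $x_j:=ae^{\beta x_{j-1}}$, and let $J$ be the largest index with $x_J\le H$. For $1\le j\le J$, Lemma \ref{lem:gap} with $t=x_{j-1}$ and $T=x_j/4$ shows that some noisy step has $s_k\in(x_{j-1},x_j]$. For $j\ge1$ we have $6x_{j+1}\le6x_je^{2x_j}\le e^{6x_j}$. Applying $\lg$ a total of $J$ times to $\Lambda_1\le6H<6x_{J+1}$ gives $\Lambda_{J+1}\le6x_1=6a$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:count}}

\emph{Upper bound.} We may assume $m\le\log^*N$. For $m=1$ let $u\equiv16\Lambda_1$. Otherwise let
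\begin{equation}\label{eq:tower}
u(s):=\begin{cases}16\Lambda_m&\text{if }s\le3\Lambda_m,\\16\Lambda_i^2&\text{if }3\Lambda_{i+1}<s\le3\Lambda_i\text{ and }1<i<m,\\16\Lambda_1&\text{if }s>3\Lambda_2.\end{cases}
\end{equation}
As $\lg x\le\sqrt x$ for $x\ge1$, the function $u$ is non-decreasing and bounded by $16\Lambda_1\le n/\kappa$. For $i+1<m$ we have $\Lambda_i=e^{\Lambda_{i+1}}\ge2\Lambda_{i+1}$, so $\sum_{1<i<m}1/\Lambda_i\le2$. Together with $\Lambda_{i+1}\ge\log\Lambda_i$, this gives
\begin{equation}\label{eq:towerbounds}
\int_0^{3\Lambda_1}\frac{ds}u\le\frac34\qquad\text{and}\qquad u(s)\le16\max\{\Lambda_m,e^{2s/3}\}.
\end{equation}
Lemma \ref{lem:profile} applies with $r(s):=\min\{u(s),4e^s\}$. It bounds the risk by
\[
N^{-6}+e^2\big(4\Sn+256(\Lambda_m^2+3)\Pn\big),
\]
and $N^{-6}\le\Sn+\Pn$.

\emph{Lower bound.} Let $R=1/32$, and take a schedule with at most $m$ noisy steps that is private on $\mathcal H_R$. If $\err>R^5\Lambda_1/N$, we are done. Otherwise $\err\le R^5/\sqrt N$, so $6H\ge\Lambda_1$ and Corollary \ref{cor:tower} applies. Lemma \ref{lem:spread} with $T=1$ and the bound $\sum_iW_i^2\ge(7/8)^2/n$ give $\err^2\ge c\Sn$.

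We claim that some noisy step has $s_k=0$. Suppose not, and let $l$ be the last noisy step, with $l=0$ if there is none. Then $s_l>0$. So some batch sequence of positive probability uses some observation $i$ after step $l$ with a positive stepsize. Compare the all-zero dataset with the neighbor in which observation $i$ is $-gy$, for small $g>0$.
\begin{itemize}
\item If $l=0$, the first output is always zero, and the second is non-zero with positive probability.
\item If $l\ge1$, the first run's $y_K$ has no atom in $(-R,R)$. The second has one, because $y_l=-R$ with positive probability and the later steps move this atom inwards.
\end{itemize}
In both cases the R\'enyi divergence is infinite, which proves the claim.

Hence $m\ge J+1$ in Corollary \ref{cor:tower}. This gives $\Lambda_m\le6a$, that is, $\err^2\ge c\Lambda_m^2\Pn$.\qed

\subsection{Proof of Theorem \ref{thm:threshold}}

\emph{Sufficiency.} Fix $\delta,T>0$. On $[0,T]$, choose a non-decreasing step function $u$ with $(1+\delta)r_\star\le u\le(1+2\delta)r_\star$. Its number of values $m_0$ does not depend on $n$. Let $u^\circ$ be the function \eqref{eq:tower} with $\log^*N$ in place of $m$. For $s>T$ set
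\[
u(s):=\max\{u(T),\,(1+1/\delta)u^\circ(s)\}.
\]
By \eqref{eq:towerbounds}, $\int_0^{3\Lambda_1}ds/u\le1$ and $u(s)\le C_\delta e^{2s/3}$, where $C_\delta$ is independent of $T$ and $n$. Also $\bar u=O(\log N)$, and $u$ has at most $m_0+\log^*N\le m$ values for large $n$. Lemma \ref{lem:profile} with $r=u$ gives
\[
\limsup\Rone_m/\Pn\le(1+2\delta)^2(\lambda r_\lambda+3r_\lambda^2)+O_\delta(e^{-2T/3}).
\]
Let $T\to\infty$ and then $\delta\to0$.

\emph{Necessity.} Suppose that $\Rone_m/\Rone\to1$. On the problem of Lemma \ref{lem:priv} there are then private single passes with at most $m$ noisy steps that attain equality in \eqref{eq:rigid}. Pass to any subsequence provided by that lemma. Its limit $V$ is non-decreasing and equals $r_\star^2$ almost everywhere, so it is strictly increasing. Hence the number of jumps of $V_n$ in $[0,1]$ diverges, and so does the number of noisy steps with $s_k\le1$.

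Corollary \ref{cor:tower} applies for large $n$, with $a=O(1)$. It supplies $J-1\ge\log^*N-O(1)$ further noisy steps with $s_k>1$. Thus every subsequence has a further subsequence along which $m-\log^*N\to\infty$, which proves the claim.\qed

\section{Auxiliary Results}

\begin{lemma}\label{lem:moment}
Let $\alpha\ge2$, and let $D_\alpha(Q\|Q')$ and $D_\alpha(Q'\|Q)$ be at most $\varepsilon$. Put $\rho(\varepsilon):=\frac{e^{(\alpha-1)\varepsilon}-1}{\alpha(\alpha-1)}$. Every bounded statistic $Y$ satisfies
\[
(\E_QY-\E_{Q'}Y)^2\le\rho(\varepsilon)\min\{\Var_QY+\Var_{Q'}Y,\;4\Var_{Q'}Y\}.
\]
\end{lemma}

\begin{proof}
Write $t=dQ/dQ'=e^{2x}$. Since $\sinh(cy)\ge c\sinh y$ for $c\ge1$ and $y\ge0$,
\begin{align*}
t^\alpha+t^{1-\alpha}-t-1&=4e^x\sinh(\alpha x)\sinh((\alpha-1)x)\\
&\ge2\alpha(\alpha-1)e^x\sinh(2x)\sinh x=\tfrac12\alpha(\alpha-1)(t-1)^2(1+1/t).
\end{align*}
Integrating against $Q'$ gives $\chi^2(Q\|Q')+\chi^2(Q'\|Q)\le4\rho(\varepsilon)$. By Cauchy--Schwarz, the squared difference of means is at most $\chi^2(Q\|Q')\Var_{Q'}Y$, which gives the second bound. It is also at most $\chi^2(Q'\|Q)\Var_QY$. Taking the geometric mean of these two estimates and applying the AM--GM inequality twice gives the first bound.
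\end{proof}

\begin{lemma}\label{lem:walk}
Let $M_j=\Pi_{[-b_j,b_j]}(M_{j-1}+\xi_j)$ for $1\le j\le l$, with $b_j\ge b>0$. Suppose that $M_0,\xi_1,\dots,\xi_l$ are independent, and that each $\xi_j$ is a linear combination of independent standard Gaussian and Rademacher variables. With $\sigma^2:=\sum_j\Var\xi_j$, we have $\E M_l^2\ge\sigma^2(1-14\sigma/b)$.
\end{lemma}

\begin{proof}
Let $Y_j:=\xi_1+\dots+\xi_j$ and $\mathcal G:=\{\max_j|Y_j|\le b/8\}$, and condition on $M_0$. If $|M_0|\le b/2$, then $M_l=M_0+Y_l$ on $\mathcal G$, and $\E[Y_l\mathbf 1_{\mathcal G}]=0$ by symmetry. If $|M_0|>b/2$, then on $\mathcal G$ the walk moves by at most $b/4$ after its last clipping, or after its start if it is never clipped. Thus $|M_l|\ge b/4\ge|Y_l|$ on $\mathcal G$. In both cases $\E M_l^2\ge\E[Y_l^2\mathbf 1_{\mathcal G}]$.

Finally, $\E Y_l^4\le3\sigma^4$, and Kolmogorov's inequality gives $\mathbb P(\mathcal G^c)\le64\sigma^2/b^2$. So $\E[Y_l^2\mathbf 1_{\mathcal G^c}]\le8\sqrt3\,\sigma^3/b\le14\sigma^3/b$.
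\end{proof}

\begin{lemma}\label{lem:max}
Fix the data and batches in \eqref{eq:y}. Let $\bar y$ agree with $y$ up to step $l$ and receive no noise afterwards. Then $\mathbb P(\max_k|y_k-\bar y_k|\ge z)\le z^{-2}\sum_{k>l}v_k$ for all $z>0$.
\end{lemma}

\begin{proof}
Gradient steps with $\eta_k\le2/\kappa$ and projections are non-expansive. Hence $(y_k-\bar y_k)^2+\sum_{j>k}v_j$ is a non-negative supermartingale for $k\ge l$, and its maximal inequality gives the claim.
\end{proof}

\end{document}
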